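# A square-root law for change-point identification and community detection with dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Correlation among the edges of a network is usually accounted for by dividing the sample size by a design effect. We show that the true cost for dynamic community detection can be much smaller. Consider $T$ independent networks on $n$ nodes, with two communities, known edge probabilities $p>q$, and one change-point at which a fixed fraction of the nodes move. Each edge is correlated with at most $d$ edges, with correlations of size at most $\rho$, in an arbitrary unknown pattern. Let $\lambda=Tn(p-q)^2/p$. We prove that consistent estimation requires $\lambda\gg1+\rho\sqrt d$. If $T(p-q)\gg\log^{5/2}n$, a polynomial-time estimator attains this threshold up to a factor $\log^3(e+1/\rho)$, which is a constant for fixed $\rho$. The independent and Bahadur likelihood estimators of Li, Yuan, Zhang and Qu can fail when $\lambda$ is larger by a factor of nearly $\sqrt n$. Under the same condition on $T$, for fixed $\rho$ and $3\sqrt d\le\lambda\le\min(d,n)$, the minimax misclassification rate is $d/\lambda^2$ up to logarithmic factors.

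**Key words and phrases:** Change-point detection, Community detection, Dependent edges, Minimax lower bound, Stochastic block model.

## 1. Introduction

Repeated measurements of a network are often used to find its communities and the time at which they change. When edges are independent, the limits of both tasks are well understood. The optimal misclassification rate decays exponentially in a signal-to-noise ratio $\lambda$ (Zhang and Zhou, 2016; Paul and Chen, 2016). Change-point estimation was studied by Bhattacharjee et al. (2020), and minimax localization rates were obtained by Wang et al. (2021).

Edges of the same network, however, are often correlated. Yuan and Qu (2021) added a second-order Bahadur term to the likelihood to exploit this. Li, Yuan, Zhang and Qu, hereafter Li et al., extended the approach to the joint estimation of a change-point and the memberships. In their bound (3.14) for the independent likelihood, the information is divided by a design effect of order at least $1+\rho n$. They argue that modeling the dependence gives faster convergence. This raises the question of how much any method can gain by using the dependence.

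Other work does not answer this question. Bhattacharyya and Chatterjee (2020) and Gaudio et al. (2022) treat dependence between networks. For dependence within a matrix, Agterberg et al. (2022) assume independent rows and measure the noise by the operator norm of the row covariances, which is again a design effect. Zhang and Mondelli (2024) find recovery limits for separable covariances. Bandeira et al. (2024) locate spectral outliers under general covariances of small operator norm, but do not give limits over all estimators. We know of no earlier minimax threshold for an unknown correlation pattern within a network.

In this paper, each edge may be correlated with $d$ edges, with correlations of size at most $\rho$. The design effect for the edges at one node is then of order up to $1+\rho(d\wedge n)$. We consider two communities with known edge probabilities $p>q$, and our contributions are as follows.

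First, no method is consistent unless $\lambda\gg1+\rho\sqrt d$. A polynomial-time method reaches this threshold, up to a factor $\log^3(e+1/\rho)$, when $T(p-q)\gg\log^{5/2}n$. For fixed $\rho$ and $d\le n$, the cost of dependence is therefore the square root of the design effect.

Second, both likelihood estimators of Li et al. can pay the full design effect. Their signal requirement can thus be improved by a factor of nearly $\sqrt n$.

Third, for fixed $\rho$ and the same condition on $T$, the minimax error between the new threshold and the design effect is polynomial in $\lambda$. We determine it up to logarithmic factors.

Our lower bounds use correlations among between-community edges, which the working likelihood of Li et al. sets to zero. Our upper bounds hold wherever the correlations lie.

Section 2 gives the model and the estimator, and Section 3 states the theorems. Section 4 shows that two of our restrictions are needed, and Section 5 concludes. The proofs are in Section 6.

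## 2. Methodology

### 2.1 Formulation

We observe independent undirected binary networks $Y^1,\dots,Y^T$ on $n\ge24$ nodes. They have law $F_1$ for $t\le\tau^\star$ and law $F_2$ afterwards, with membership vectors $z^1,z^2\in\{\pm1\}^n$. Under $F_a$,
$$
\mathbb EY_{ij}=p\ \text{ if } z^a_i=z^a_j,\qquad \mathbb EY_{ij}=q\ \text{ otherwise},\qquad 0<q<p\le 3/4 .
$$
The dependence is described by an intensity $\rho\in(0,1]$ and an integer degree $d\in[1,n^2]$, defined in Assumption 1. The numbers $p,q,\rho,d$ are known and may vary with $n$. Put
$$
\delta=p-q,\quad \kappa=\frac{\delta^2}{p},\quad \lambda=Tn\kappa,\quad D=1+\rho d,\quad \omega=1+\rho\sqrt d,\quad \Lambda=\log\Big(e+\frac D{\omega^2}\Big).
$$
Since $\rho D\le\omega^2$, we have $\Lambda\le\log(e+1/\rho)$. Also $\Lambda=O(\log n)$.

The loss $\ell(x,z)$ is the smaller of the Hamming distances from $x$ to $z$ and to $-z$, divided by $n$. The number of nodes that move is $r=n\ell(z^1,z^2)$. For a pair $e=\{i,j\}$ we write $x_e=x_ix_j$. We set $\operatorname{sign}(0)=1$ and write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants.

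### 2.2 Change-point identification and community detection

Let $A^t$ have off-diagonal entries $Y^t_{ij}-(p+q)/2$ and diagonal entries $\delta/2$. In a segment with memberships $z$,
$$
A^t=\tfrac\delta2zz^\top+W^t,\qquad \mathbb EW^t=0 .
$$

If the noise is small in the direction of $z$, then $z$ lies near the leading eigenspace of the average of the $A^t$. If the noise is large in that direction, then $z$ lies near the leading eigenspace of the average of the $(A^t)^2$. We do not know which case holds, so we keep both spaces, discard the rest, and repeat. Squared adjacency matrices were used by Lei and Lin (2023) for a different purpose, to prevent signals in different layers from canceling.

Let $k_j=\lfloor n/2^j\rfloor$ for $0\le j\le J$, where $k_J\in\{2,3\}$. Define
$$
\phi(k)=\min\Big\{\frac nk,\ \omega,\ \frac{Dk}n\Big\},\qquad \Phi=\sum_{j=0}^J\phi(k_j)^{1/3},\qquad m_j=\Big\lfloor\frac T{16}\Big(\frac{\phi(k_j)^{1/3}}\Phi+\frac1{J+1}\Big)\Big\rfloor .
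$$
Then $2\sum_jm_j\le T/4$.

**Algorithm 1** (Subspace halving)

1. Use the first $T/4$ networks, and set $U_0=\mathbb R^n$. Let $\Pi_j$ denote the projector onto $U_j$. At stage $j$, all eigenvectors are taken in $U_j$.
2. For $j=0,\dots,J-1$:
   - Average $(\Pi_jA^t\Pi_j)^2$ over $m_j$ unused networks. Let $H$ be the span of the top $\lfloor k_j/4\rfloor$ eigenvectors.
   - Average $A^t$ over $m_j$ further networks to get $\bar A$. Let $V$ be the span of the top $\lfloor k_j/4\rfloor$ eigenvectors of $(\Pi_j\bar A\Pi_j)^2$.
   - Choose $U_{j+1}$ of dimension $k_{j+1}$ with $H+V\subseteq U_{j+1}\subseteq U_j$.
3. Average $m_J$ further networks to get $\bar A$. Let $\hat z^1$ be the sign vector of the leading eigenvector of $\Pi_J\bar A\Pi_J$.
4. Obtain $\hat z^2$ in the same way from the last $T/4$ networks.
5. Put $S_t=\frac12\sum_e(\hat z^1_e-\hat z^2_e)A^t_e$. Let $\hat\tau$ maximize $\sum_{T/4<t\le\tau}S_t$ over $T/4\le\tau\le3T/4$.

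**Remark 2.1.** The algorithm uses $O(T)$ products and eigendecompositions of $n\times n$ matrices. It does not estimate the correlation pattern. If $T<16(J+1)$, it may return any output.

## 3. Theoretical properties

**Assumption 1** (Pairwise correlations). Under $F_1$ and under $F_2$, each edge has nonzero correlation with at most $d$ edges, itself included. Distinct edges have correlation at most $\rho$ in absolute value.

The choice $d=2n$ permits correlation between all edges that share a node. The choice $d=n^2$ covers the homogeneous correlation model of Li et al.

**Assumption 2** (Community sizes). Every community of $z^1$ and of $z^2$ has at least $n/8$ nodes.

**Assumption 3** (Searching space). $T$ is a multiple of 4, and $T/4\le\tau^\star\le3T/4$.

Let $\mathcal M$ be the class of models satisfying these assumptions, and let $\mathcal M_0$ be the subclass with $r\ge n/8$. The minimax misclassification rate is $R=\inf_{\hat z}\sup_{\mathcal M}\mathbb E\,\ell(\hat z,z^1)$.

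**Remark 3.1.** We do not impose the higher-order sparsity in Assumption 5 of Li et al., because for fixed $p$ it forces a bounded design effect within communities. To see this, let $S$ be the sum of the $m\asymp n^2$ edges in a community, and let $\mu=mp$. That assumption gives $\operatorname{cov}(Y_e,S^2)=O(m)$ for each such edge. Summing over $e$,
$$
\mu\operatorname{var}S\le\mathbb E\{(S-\mu)^2(S+\mu)\}=\operatorname{cov}(S,S^2)=O(m^2).
$$
Hence $2\mu\operatorname{cov}(Y_e,S)\le\operatorname{cov}(Y_e,S^2)+\operatorname{var}S=O(m/p)$. It follows that $\operatorname{cov}(Y_e,S)\le O(p^{-2})$.

We begin with the lower bounds. For $r\ge1$, put
$$
h_\star=\frac{1+\rho(d\wedge rn)}{\kappa rn}.
$$

**Theorem 3.1.** The following bounds hold, even if all correlations are required to be nonnegative.

(i) Every estimator $\hat z$ satisfies
$$
\sup_{\mathcal M_0}\mathbb E\,\ell(\hat z,z^1)\ge c\min\Big\{1,\frac{\rho^2d}{\lambda^2}\Big\}\exp\Big\{-\frac{C\lambda}{\rho(d\wedge n)}\Big\}.
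$$
The bound also holds with $(\rho,d)$ replaced by $(1,1)$ on the right side.

(ii) If $\lambda\le c\,\omega$, every estimator $\hat\tau$ satisfies $\sup_{\mathcal M_0}\mathbb P(|\hat\tau-\tau^\star|\ge T/4)\ge1/4$.

(iii) Fix $z^1,z^2$ satisfying Assumption 2 with $r\ge1$, and an integer $1\le h\le T/4$. For every $\hat\tau$, some model in $\mathcal M$ with these memberships has $\mathbb P(|\hat\tau-\tau^\star|\ge h)\ge\frac14e^{-Ch/h_\star}$.

The next theorem gives the corresponding upper bounds.

**Theorem 3.2.** For every model in $\mathcal M$ and $a=1,2$, Algorithm 1 satisfies
$$
\mathbb E\,\ell(\hat z^a,z^a)\le\eta:=C\Big\{\Big(\frac{\omega\Lambda^3}\lambda\Big)^{1/2}+\frac{\log^{5/2}n}{T\delta}\Big\}.
$$
If $r\ge1$, then $\mathbb P(|\hat\tau-\tau^\star|\ge h)\le C(h_\star/h+n\eta/r)$ for every integer $h\ge1$.

Call an estimator *jointly consistent* if $\ell(\hat z^1,z^1)$, $\ell(\hat z^2,z^2)$ and $|\hat\tau-\tau^\star|/T$ tend to zero in probability, uniformly over $\mathcal M_0$.

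**Corollary 3.1.** Joint consistency requires $\lambda/\omega\to\infty$. Suppose that $T\delta/\log^{5/2}n\to\infty$. Then Algorithm 1 is jointly consistent whenever $\lambda/(\omega\Lambda^3)\to\infty$. If, in addition, $\rho$ is bounded below, joint consistency is possible if and only if $\lambda/\sqrt d\to\infty$.

For necessity, note that $\lambda\le K\omega$ implies $\lambda\le2K$ or $\lambda\le2K\rho\sqrt d$. Since $\sqrt d\le d\wedge n$, Theorem 3.1(i) then keeps the risk away from zero. For sufficiency, $D\le n\omega$ gives $h_\star/T\le8\omega/\lambda$ on $\mathcal M_0$.

Li et al. suggest that the density of the correlations matters more than their intensity. For the worst-case risk the order is reversed, since $\omega$ is linear in $\rho$ and grows only as the square root of $d$. The gain does not extend to the precision of $\hat\tau$. By Theorems 3.1(iii) and 3.2, when $n\eta/r\to0$ and $1\le h_\star\le T/4$, the optimal localization error has order $h_\star$, which carries a full design effect.

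We next consider the best rate above the threshold. The estimator here is not polynomial-time.

**Theorem 3.3.** Let $\psi=\lambda^2/D$. If $\psi\ge3$, $\lambda\le n$ and $T\delta\ge C\log^{3/2}\psi$, then $R\le C\psi^{-1}\log^3\psi$. If also $\rho\ge\rho_0>0$ and $3\sqrt d\le\lambda\le d\wedge n$, then
$$
c(\rho_0)\,\frac d{\lambda^2}\ \le\ R\ \le\ C(\rho_0)\,\frac d{\lambda^2}\log^3\frac{\lambda^2}d .
$$

In this range, no estimator has an error bound that is exponential in $\lambda/\sqrt d$.

Finally, we compare with the independent likelihood estimator (2.4) and the Bahadur likelihood estimator (2.6) of Li et al. Both are taken with two communities and a symmetric probability matrix with entries in $[\zeta,1-\zeta]$, where $1/n\le\zeta\le1/4$. The working correlations range over $[0,1]$.

**Theorem 3.4.** Let $d=2n$ and $p+q=1$. Suppose that $\rho n\to\infty$, $\lambda=o(\rho n)$ and $T\log n=o(\rho n^2)$. There are models in $\mathcal M_0$, with nonnegative correlations, under which each of the two likelihood estimators satisfies
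$$
\mathbb P\{\ell(\hat z^1,z^1)\le\varepsilon_n,\ \ell(\hat z^2,z^2)\le\varepsilon_n\}\to0\quad\text{for every sequence }\varepsilon_n\to0 .
$$

For example, take $\rho=1/2$, $T=n$ and $\delta=n^{-\beta}$. If $1/2<\beta<3/4$, both likelihood estimators fail and Algorithm 1 is jointly consistent. If $\beta\ge3/4$, no estimator is jointly consistent. These models do not satisfy the sparsity condition discussed in Remark 3.1, so the consistency theorems of Li et al. do not cover them.

## 4. Two examples

Both examples have $d=2n$. They use the testing argument in the proof of Theorem 3.1(i), with $\lfloor n/4\rfloor$ groups of one node each.

**Example 1** (Short series). Let $p+q=1$ and $\delta\le\rho$. Draw independent signs $\sigma^t_i$ with mean $\sqrt\delta\,z_i$, and set $Y^t_{ij}=(1+\sigma_i^t\sigma_j^t)/2$. Disjoint edges are independent, and adjacent edges have correlation $\pm\delta/(1+\delta)$.

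The label $z_i$ affects only the signs $\sigma^t_i$, whose two possible laws have Hellinger affinity $\sqrt{1-\delta}$. Hence $R\ge c(1-\delta)^T$. For $\rho=\delta=1/2$ and fixed $T$, consistency fails although $\lambda/\omega\asymp\sqrt n$. The requirement that $T\delta$ diverge therefore cannot be dropped.

**Example 2** (Additive block probabilities). Let the edge probability be $p$ in one community, $q$ in the other, and $(p+q)/2$ between them. In each network, give every node $g=\lceil1/\rho\rceil$ independent Bernoulli variables with its community's probability. Each edge copies one of the $2g$ variables of its endpoints, chosen at random.

Adjacent edges have correlation at most $1/(2g)\le\rho$, and a label affects at most $gT$ variables. By (6.1) below, the risk is at least $c\exp\{-32\lambda/(\rho n)\}$. Thus distinct rows of the probability matrix, which is the identifiability condition of Li et al., do not suffice for the square-root law.

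## 5. Conclusion

For two assortative communities and a sufficiently long series, an unknown correlation pattern raises the consistency threshold to $1+\rho\sqrt d$, up to the factor $\Lambda^3$. Noise that hides the membership vector from the mean also reveals a smaller subspace in which to look for it. The two likelihood estimators can miss this information.

We do not know whether the logarithmic factors are needed, or whether the rate in Theorem 3.3 can be attained in polynomial time. We have also not determined the threshold when correlations are known to be confined within communities. For that subclass, our results give only upper bounds.

## 6. Supplementary Materials

### 6.1 Proof of Theorem 3.1

We use *seeded laws*. Partition the node pairs into blocks of at most $d$ pairs, with the edge mean constant on each block. Give each block $g=\lceil1/\rho\rceil\le2/\rho$ independent Bernoulli seeds with that mean. Each edge independently copies a uniformly chosen seed of its block.

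Distinct edges in a block have correlation $1/g$, and different blocks are independent, so Assumption 1 holds. Pairs not mentioned in a construction form singleton blocks. For $(\rho,d)=(1,1)$ all edges are independent, so that construction belongs to every class.

The Hellinger affinity $\alpha$ of $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$ satisfies $\alpha\ge1/4$ and $1-\alpha\le\frac12\{\delta^2/p+\delta^2/(1-p)\}\le2\kappa$. Hence $\alpha\ge e^{-8\kappa}$. Suppose two models have the same blocks and differ in the means of at most $N$ seeds in total. Even if the seeds are observed, Le Cam's inequality shows that every test between them has
$$
\text{sum of error probabilities}\ \ge\ \tfrac12\alpha^{2N}\ \ge\ \tfrac12e^{-16N\kappa}.\tag{6.1}
$$

**Part (i).** Let $\lambda'$ be the median of $\sqrt d$, $\lambda/\rho$ and $d\wedge n$. Put $x=d/\lambda'$ and $y=n/\lambda'$. Then $1\le x\le\sqrt d$, $y\ge1$ and $xy\le n$. Let $s=\lceil x/8\rceil\le x$ and $k=\lceil y/8\rceil\le y$. Since $x+y\le xy+1$,
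$$
xy/64\le ks\le n/64+(n+1)/8+1\le n/4 .
$$

Form $k$ groups of $s$ nodes. Each group receives one uniform random label in $z^1$, independently of the others. The remaining nodes are *anchors*, with fixed labels split as evenly as possible. Fixing some labels in this way follows Zhang and Zhou (2016). Let $\tau^\star=T/2$. Fix a $z^2$ that reverses half of each anchor class, and let $F_2$ have independent edges. Then Assumption 2 holds and $r\ge n/8$.

Under $F_1$, the $s^2\le d$ pairs joining any two groups form one block. The pairs joining a group to the two anchor classes are cut into at most $sn/d+2\le y+2$ blocks. One label therefore affects at most $4y$ blocks per network, and so at most $N=8yT/\rho$ seeds. Moreover,
$$
N\kappa=\frac{8\lambda}{\rho\lambda'}\le8+\frac{8\lambda}{\rho(d\wedge n)} .
$$

Change the sign of $\hat z$, if necessary, so that it agrees with at least half of the anchors. It then differs from $-z^1$ in at least $3n/8\ge ks$ places. Hence $n\ell(\hat z,z^1)$ is at least the number of errors within the groups. Applying (6.1) to each node of each group, conditionally on the labels of the other groups, gives a Bayes risk of at least $\{ks/(4n)\}e^{-16N\kappa}$. Finally, $xy/n=d/\lambda'^2\ge\min(1,\rho^2d/\lambda^2)$.

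**Part (ii).** We apply the second-moment method, as in Mossel et al. (2015), to groups of nodes. Divide all nodes as evenly as possible into $k=n\wedge\lceil24n/\sqrt d\rceil\ge24$ groups. Each group has between $n/(2k)$ and $\sqrt d$ nodes. The pairs joining any two groups form a block.

Draw independent uniform group labels $x^1,x^2\in\{\pm1\}^k$. Condition on the event that $x^1$, $x^2$ and their entrywise product each have at least $k/4$ entries of each sign. By Chebyshev's inequality this event has probability at least $1-12/k\ge1/2$. On this event the model lies in $\mathcal M_0$.

Let $Q_\tau$ be the resulting mixture law of the between-group seeds when $\tau^\star=\tau$. The other edges have a fixed law. Let $Q$ give every between-group seed the mean $\bar p=(p+q)/2$.

Consider one seed joining groups $I$ and $I'$. Under $Q$, the product of its likelihood ratios for two labelings $x,\tilde x$ has expectation $1+\kappa'x_Ix_{I'}\tilde x_I\tilde x_{I'}$, where $\kappa'=\delta^2/\{4\bar p(1-\bar p)\}\le2\kappa$. The product over all seeds is at most
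$$
\exp\big\{\gamma\big(\langle x^1,\tilde x^1\rangle^2+\langle x^2,\tilde x^2\rangle^2\big)/k\big\},\qquad\gamma=\kappa gTk\le\frac{50\lambda}{\rho\sqrt d}.
$$
This bound minus one is nonnegative, so removing the conditioning costs a factor of at most 4. A sum $Z$ of $k$ uniform signs satisfies $\mathbb Ee^{\gamma Z^2/k}\le(1-2\gamma)^{-1/2}$ for $\gamma<1/2$. Thus $\chi^2(Q_\tau\|Q)\le4\{(1-2\gamma)^{-1}-1\}$.

If $\lambda/(\rho\sqrt d)$ is small enough, this is at most $1/4$. Then $Q_{T/4}$ and $Q_{3T/4}$ are within total variation distance $1/2$, which gives the claim. If instead $\lambda$ itself is small enough, use the construction with $(\rho,d)=(1,1)$. One of these cases holds when $\lambda\le c\,\omega$.

**Part (iii).** Exactly $r(n-r)$ pairs change their mean. Separate them by the direction of the change, and cut them into at most $rn/d+2\le3rn/(d\wedge rn)$ blocks. Use these blocks in both segments.

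The models with $\tau^\star=T/4$ and $\tau^\star=T/4+2h$ differ in at most $12hrn/\{\rho(d\wedge rn)\}$ seeds. Taking the better of this construction and the one with $(\rho,d)=(1,1)$ gives $N\kappa\le24h/h_\star$. Now apply (6.1). ∎

### 6.2 Proof of Theorem 3.2

Fix a segment, and write $\mathbb EA^t=\theta\bar z\bar z^\top$, where $\theta=\delta n/2$ and $\bar z=z/\sqrt n$.

**Lemma 1.** If $\Pi$ is a fixed orthogonal projector of rank $k$, then $\mathbb E\|\Pi W^t\Pi\|_F^2\le2pnk\,\phi(k)$.

*Proof.* By Assumption 1, the covariance matrix $\Sigma$ of the edges satisfies
$$
\operatorname{tr}\Sigma\le pn^2,\qquad\|\Sigma\|_F\le pn\omega,\qquad\|\Sigma\|\le pD.
$$
Equip the symmetric matrices with the Frobenius inner product. The covariance operator of $W^t$ has the same nonzero eigenvalues as $2\Sigma$. The map $X\mapsto\Pi X\Pi$ is an orthogonal projection of rank at most $k^2$. The expectation is therefore at most $2\min\{\operatorname{tr}\Sigma,\ k\|\Sigma\|_F,\ k^2\|\Sigma\|\}$. ∎

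**Lemma 2.** For $j<J$,
$$
\mathbb E\big(|\Pi_j\bar z|^2-|\Pi_{j+1}\bar z|^2\big)\le C\Big\{\Big(\frac{\phi(k_j)}{m_jn\kappa}\Big)^{1/2}+\frac{\sqrt{\log n}}{m_j\delta}\Big\}.
$$

*Proof.* Condition on $U=U_j$, drop the index $j$, and regard all operators as acting on $U$. Put $u=\Pi\bar z$ and $s=\lfloor k/4\rfloor\ge k/8$. Let $\hat M$ be the average that defines $H$. Let $\mu_1$ and $\mu_2$ be the $(s+1)$th largest eigenvalues of $\hat M$ and $(\Pi\bar A\Pi)^2$.

Compress these operators to $U\cap z^\perp$, which has codimension at most one in $U$. For $x$ in this subspace, $A^tx=W^tx$. By interlacing, each $\mu_i$ is at most the trace of the corresponding compression divided by $s$. Lemma 1 gives
$$
\mathbb E\mu_1\le16pn\phi(k),\qquad\mathbb E\mu_2\le16pn\phi(k)/m.\tag{6.2}
$$

Let $M=\mathbb E\hat M$, and note that $M\succeq\mathbb E(\Pi W^t\Pi)^2$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Take $m$ independent positive semidefinite matrices of dimension at most $n$, with mean $I$ and norm at most $K$. Their average has an eigenvalue below $1/2$ with probability at most $ne^{-m/(8K)}$.

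For $0<\nu\le n^2$, apply this bound to
$$
(M+\nu I)^{-1/2}\{(\Pi A^t\Pi)^2+\nu I\}(M+\nu I)^{-1/2}.
$$
Since $\|A^t\|\le n$, we may take $K=2n^2/\nu$. It follows that $M\preceq2\hat M+\nu I$, except with probability at most $n\exp\{-m\nu/(16n^2)\}$. For $\nu\ge n^2$ this inequality always holds. The smallest $\hat\nu\ge0$ for which it holds therefore satisfies
$$
\mathbb E\hat\nu\le16n^2(1+\log n)/m.\tag{6.3}
$$

Let $y=u-\Pi_Hu$ and $y'=u-\Pi_Vu$, where $\Pi_H$ and $\Pi_V$ are the projectors onto $H$ and $V$. Since $U_{j+1}$ contains both spaces,
$$
|u|^2-|\Pi_{j+1}\bar z|^2=\operatorname{dist}(u,U_{j+1})^2\le|y||y'| .
$$
There is no loss if $y=0$, so suppose that $y\ne0$. Write $\bar W=\bar A-\mathbb E\bar A$. Because $\langle\bar z,y\rangle=|y|^2$, we have $\Pi\bar Ay=\theta|y|^2u+\Pi\bar Wy$. Project this identity onto $U\cap V^\perp$. The left side then has norm at most $\sqrt{\mu_2}\,|y|$, so
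$$
\theta|y||y'|\le\sqrt{\mu_2}+|\Pi\bar Wy|/|y| .
$$

The vector $y$ depends only on $\hat M$, and so is independent of $\bar W$. Since $y\perp H$,
$$
\mathbb E\big(|\Pi\bar Wy|^2\mid\hat M\big)\le y^\top My/m\le(2\mu_1+\hat\nu)|y|^2/m .
$$
Jensen's inequality, (6.2) and (6.3) complete the proof. ∎

**Memberships.** If $T<16(J+1)$, the bound is trivial. Otherwise each $m_j$ is at least half of its unrounded value. Let $v$ be the unit eigenvector in Step 3. Comparing its Rayleigh quotient with that of $\Pi_J\bar z$ gives
$$
\theta\langle v,\bar z\rangle^2\ge\theta|\Pi_J\bar z|^2-2\|\Pi_J\bar W\Pi_J\| .
$$
A coordinate with the wrong sign contributes at least $1/n$ to $|v\mp\bar z|^2$. Hence $\ell(\operatorname{sign}v,z)\le2(1-\langle v,\bar z\rangle^2)$. Summing Lemma 2 over the stages, and using Lemma 1 for the last stage,
$$
\mathbb E\,\ell(\operatorname{sign}v,z)\le C\sum_{j=0}^J\Big\{\Big(\frac{\phi(k_j)}{m_jn\kappa}\Big)^{1/2}+\frac{\sqrt{\log n}}{m_j\delta}\Big\}\le C\Big\{\frac{\Phi^{3/2}}{\sqrt\lambda}+\frac{\log^{5/2}n}{T\delta}\Big\}.
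$$

The terms of $\Phi$ with $k_j\ge n/\omega$ are bounded by a geometric series with sum at most $C\omega^{1/3}$. So are those with $k_j\le n\omega/D$. At most $C\Lambda$ terms remain, and each is at most $\omega^{1/3}$. Thus $\Phi\le C\Lambda\omega^{1/3}$, which proves the first claim.

**Change-point.** By Markov's inequality, with probability at least $1-32n\eta/r$ both estimates have at most $r/16$ errors up to sign. Condition on such estimates. They are independent of the networks with $T/4<t\le3T/4$.

The coefficient vector $(z^1_e-z^2_e)/2$ has $r(n-r)\in[rn/2,rn]$ nonzero entries. Its estimate differs from it by at most $rn/8$ in $\ell_1$ norm. Hence $\mathbb ES_t\ge\mu$ for $t\le\tau^\star$ and $\mathbb ES_t\le-\mu$ afterwards, where $\mu=3\delta rn/16$. Also,
$$
\operatorname{var}S_t\le2prn\{1+\rho(d\wedge2rn)\}\le Ch_\star\mu^2 .
$$

If $|\hat\tau-\tau^\star|=k\ge h$, the centered sum of the $k$ scores between them has absolute value at least $k\mu$. The Hájek–Rényi inequality, applied on each side of $\tau^\star$, bounds the probability of this event by $Ch_\star/h$. ∎

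### 6.3 Proof of Theorem 3.3

The lower bound follows from Theorem 3.1(i). For the upper bound, we build a short list containing a good approximation of $z=z^1$, and then select from it. The list uses Maurey's sampling argument (Pisier, 1981) and soft-margin duality (Bennett and Bredensteiner, 2000). The selection is a median-of-means tournament (Lugosi and Mendelson, 2019).

Let $\varepsilon=C_1\psi^{-1}\log^3\psi$, where $C_1\ge1$ is chosen in Step 4. We may assume that $\varepsilon\le1/100$. Put
$$
L=\lceil16\log\psi\rceil,\quad m=\lfloor T/(8L)\rfloor,\quad B=\lceil64/(m\kappa)\rceil,\quad k=52B,\quad b=\lceil1/p\rceil .
$$
Since $m\kappa\le\lambda/n\le1$, we have $B\le65/(m\kappa)\le CLn/\lambda$. The condition on $T\delta$ ensures that $2bk\le C/(m\delta^2)\le m$.

**Step 1: the list.** Take $L$ disjoint batches of $m$ networks from the first $T/4$. Do the following independently in each batch.

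Form the batch average $\bar A$. Form also $G_1,\dots,G_k$, each a sum of $b$ differences $A^t-A^{t'}$, with no network used twice among them. Draw a sequence of $\lceil8k/\varepsilon\rceil$ independent uniform nodes. For each subsequence $i_1,\dots,i_k$, consider the two spaces
$$
\operatorname{span}\{\bar Ae_{i_l}:l\le k\},\qquad\operatorname{span}\{G_le_{i_l}:l\le k\},
$$
where $e_i$ is the $i$th coordinate vector.

The sign vectors of either space form a class of VC dimension at most $k$. By Haussler (1995), such a class has a cover of normalized Hamming radius $\xi$ with at most $e(k+1)(2e/\xi)^k$ members. Take $\xi=\varepsilon/L$, and pool the covers within the batch.

The list $\mathcal L$ consists of all coordinatewise majorities of $L$ vectors, one from each pool. Each batch has at most $(C/\varepsilon)^k$ subsequences, and $\log(L/\varepsilon)\le CL$. Hence
$$
\log|\mathcal L|\le CkL^2\le CL^3n/\lambda.\tag{6.4}
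$$

**Step 2: a dichotomy.** Let $\Sigma_i$ be the covariance matrix of the $i$th column of $W^t$. Its diagonal entries are at most $p$. Let $\mathcal A$ be the set of probability vectors with entries at most $1/(\varepsilon n)$. For $\alpha\in\mathcal A$, put $w(\alpha)=(\alpha_jz_j)_j$ and $v_i(\alpha)=w(\alpha)^\top\Sigma_iw(\alpha)$.

The function $\sum_i\beta_iv_i(\alpha)$ on $\mathcal A^2$ is convex in $\alpha$ and linear in $\beta$. It therefore has a saddle point $(\alpha,\beta)$, minimizing in $\alpha$ and maximizing in $\beta$. Call its value $v$. We shall use the fact that $\mathcal A$ contains the uniform distribution on every set of at least $\varepsilon n$ nodes.

*Case 1: $v\le p/B$.* Call node $i$ good if $v_i(\alpha)\le p/B$. Since $\beta$ is a maximizer, fewer than $\varepsilon n$ nodes are not good. Draw $i_1,\dots,i_k$ independently from $\alpha$, and put
$$
f=B^{-1}\sum_{l\le B}z_{i_l}\bar Ae_{i_l}.
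$$
For a good node $i$, the variable $z_if_i$ has mean $\delta/2$ and variance at most $\{v_i(\alpha)+p/B\}/m\le2p/(mB)$. Hence $\mathbb P(z_if_i\le0)\le8/(mB\kappa)\le1/8$.

*Case 2: $v>p/B$.* Put $M=\sum_i\beta_i\Sigma_i$ and $w=w(\alpha)$. First-order optimality of $\alpha$ gives $\sum_j\alpha'_jz_j(Mw)_j\ge v$ for all $\alpha'\in\mathcal A$. Call node $j$ good if $z_j(Mw)_j\ge v$. Again fewer than $\varepsilon n$ nodes are not good. Draw $i_1,\dots,i_k$ independently from $\beta$, and put
$$
X_l=G_le_{i_l},\qquad f=\sum_{l\le k}\langle X_l,w\rangle X_l .
$$
Since $\mathbb EX_lX_l^\top=2bM$, a good node $j$ has $\mathbb Ez_jf_j\ge2bkv$.

Given $i_l$, the vector $X_l$ is a sum of $2b$ independent centered vectors. Their entries are bounded by one and have variance at most $p$. Expanding the product gives, conditionally on $i_l$,
$$
\mathbb E\{\langle X_l,w\rangle^2X_{lj}^2\}\le(1+3\,\mathbb EX_{lj}^2)\,\mathbb E\langle X_l,w\rangle^2\le13\,\mathbb E\langle X_l,w\rangle^2 .
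$$
Thus $\operatorname{var}f_j\le26bkv$. Since $bv\ge1/B$, we get $\mathbb P(z_jf_j\le0)\le13/(2bkv)\le1/8$.

**Step 3: the list contains a good vector.** The draws in Step 2 can be obtained from the uniform sequence by rejection sampling. Accept node $i$ with probability $\varepsilon n\alpha_i$ in Case 1, and $\varepsilon n\beta_i$ in Case 2. The expected time to $k$ acceptances is $k/\varepsilon$, so the sequence is too short with probability at most $1/8$. In that event, count the batch as wrong at every node and use any vector in its pool. Otherwise $f$ belongs to one of the spaces of Step 1.

Each batch is therefore wrong at a given good node with probability at most $1/4$, independently across batches. By Hoeffding's inequality, at least half of the batches are wrong there with probability at most $e^{-L/8}\le\varepsilon^2$. By Markov's inequality, with probability at least $1-\varepsilon$ this happens at no more than $\varepsilon n$ good nodes.

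Replacing the $L$ sign vectors by members of the covers changes at most $\varepsilon n$ further coordinates. Hence, with probability at least $1-\varepsilon$, some $x^\circ\in\mathcal L$ differs from $z$ in at most $3\varepsilon n$ places.

**Step 4: selection.** By (6.4), we can choose a nonrandom integer $Q\le CL^3n/\lambda$ with $Q\ge8\log(|\mathcal L|/\varepsilon)$. From the unused networks in the first quarter, form $Q$ groups of size $m'=\lfloor T/(8Q)\rfloor$. We have $m'\ge1$ because $T\lambda/n\ge(T\delta)^2$. Taking $C_1$ large gives
$$
m'\kappa\varepsilon n^2\ge c\lambda^2\varepsilon/L^3\ge6D .
$$

For $x,x'\in\mathcal L$, let $E=\{e:x_e\ne x'_e\}$. Say that $x$ beats $x'$ if $\sum_{e\in E}x_e\bar A_e>0$ for more than half of the group averages $\bar A$. Two vectors cannot beat each other. Output any member of $\mathcal L$ that beats every member at $\ell$-distance at least $24\varepsilon$ from it. If there is none, output any vector.

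Condition on a list containing $x^\circ$. Take $x=x^\circ$ and $\ell(x^\circ,x')\ge24\varepsilon$, so that $|E|\ge12\varepsilon n^2$. Each group statistic has mean at least $(\delta/2)(|E|-6\varepsilon n^2)\ge\delta|E|/4$, and variance at most $pD|E|/m'$. It is nonpositive with probability at most $16D/(m'\kappa|E|)<1/4$.

Thus $x^\circ$ qualifies, except with probability $|\mathcal L|e^{-Q/8}\le\varepsilon$. Every other qualifier is then within $24\varepsilon$ of it. It follows that $R\le28\varepsilon$. ∎

### 6.4 Proof of Theorem 3.4

Fix $z^1,z^2$ as in $\mathcal M_0$, and let $\tau^\star=T/2$. Let the $\xi^t_i$ be independent uniform signs, and put $b=\sqrt\rho/8$. Given these signs, let the edges in segment $a$ be independent with means
$$
\tfrac12+\tfrac\delta2z^a_iz^a_j+b(\xi^t_i+\xi^t_j).
$$
Only adjacent edges are correlated, and their correlation lies in $[0,\rho/12]$. The likelihood will prefer to split the nodes by their realized degrees, an effect known for fixed degree parameters (Karrer and Newman, 2011).

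**The objective.** A candidate $(\tau,x^1,x^2)$ divides the observations into three cells, labeled $++$, $+-$ and $--$. Let $N_u$ be the size of cell $u$, and let $S_u$ be the sum of $Y^t_e-1/2$ over it. Let $G$ be the independent log likelihood, maximized over the cell probabilities, minus its value when all of them equal $1/2$. Summing over nonempty cells,
$$
\sum_uS_u^2/N_u\le G\le4\sum_uS_u^2/N_u.\tag{6.5}
$$
The upper bound holds because the Kullback–Leibler divergence is at most the $\chi^2$ divergence. For the lower bound, use Pinsker's inequality and concavity at the admissible probability $1/2+S_u/(2N_u)$.

The Bahadur term is a sum of $T$ logarithms, each with argument at most $1+Cn^4/\zeta$. It vanishes when the working correlations are zero. Nonpositive arguments are treated as inadmissible. Including this term therefore changes the maximized objective by an amount between $0$ and $CT\log n=o(\rho n^2)$.

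Put $\Xi=n^2\sqrt{\rho T}$. Each $S_u$ is the sum of a signal part, a Bernoulli residual and a part due to $\xi$. The signal part is at most $\delta Tn^2=o(\Xi)$ in absolute value. By Hoeffding's inequality and a union bound over at most $3T4^n$ cells, the residuals are uniformly $O_P\{n\sqrt{T(n+\log T)}\}=o_P(\Xi)$.

**Candidates near the truth.** Suppose that $\ell(x^a,z^a)\le\varepsilon_n$ for $a=1,2$. Then $N_u\ge cTn^2$. The $\xi$ part of $S_u$ is bounded by at most four terms of the form $bn|\langle V,1_I\rangle|$. Here $I$ is a class of $x^1$ or $x^2$, and $V$ is the sum of the vectors $\xi^t$ over $t\le\tau$ or over $t>\tau$.

By Doob's inequality, uniformly in $\tau$, both $|V|$ and the inner products of $V$ with the indicators of the true classes are $O_P(\sqrt{nT})$. The set $I$ differs from a true class in at most $\varepsilon_nn$ nodes. By the Cauchy–Schwarz inequality, the $\xi$ part is at most
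$$
bn\,(1+\sqrt{\varepsilon_nn})\,O_P(\sqrt{nT})=o_P(\Xi).
$$
By (6.5), $G=o_P(\rho n^2)$ uniformly over these candidates.

**A better candidate.** Take $\tau=\tau^\star$, and let $V^a$ be the sum of $\xi^t$ over segment $a$. Let $x^a$ be its sign vector, with ties broken by fair coins. The $\xi$ part of $S_{++}-S_{--}$ equals
$$
\frac b2\sum_{a=1}^2\Big\{(n-2)\sum_i|V^a_i|+\Big(\sum_ix^a_i\Big)\Big(\sum_iV^a_i\Big)\Big\}.
$$
With probability tending to one, $\sum_i|V_i^a|\ge cn\sqrt T$. The second term in the braces is $O_P(n^{3/2}\sqrt T)$. Hence $S_{++}-S_{--}\ge c\,\Xi$, and (6.5) gives $G\ge c\rho n^2$, with probability tending to one. For either objective, this candidate then beats every candidate near the truth. ∎
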